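# On Surrogate Losses and $f$-Divergences: Short Proofs by Tangents and Chords

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Wainwright and Jordan determined which *$f$-divergences* arise as optimal risks of convex *surrogate loss functions*, and described all the losses that realize a given divergence. We give a short proof of their theorem. Its central identity follows by adding two tangent inequalities, which replaces the generalized inverse and the five-part structural lemma of the original argument. No smoothness, strict convexity or boundedness is assumed. We also treat non-monotone losses, for which the original statement needs a correction. Finally, we derive their characterization of universally equivalent losses from the fact that two interlaced chords of a convex function meet.

## 1 Introduction

The divergences of Ali and Silvey [1] and Csiszár [4] have long served as design criteria for quantizers in hypothesis testing. Convex surrogate losses play a similar part in classification, where they stand in for the probability of error [2]. Nguyen, Wainwright and Jordan [9, 10] showed that the two devices correspond. Their main theorem [9, Theorem 4] gives conditions under which a divergence is realized by a convex loss, together with a formula for all such losses. A companion result [9, Theorem 6] identifies the losses that rank all quantizers in the same order.

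The original route to the main theorem begins with a generalized inverse $\phi^{-1}$ of the loss. One shows that $\beta\mapsto\phi(-\phi^{-1}(\beta))$ is monotone, convex and lower semicontinuous, has a fixed point, and is an involution. Biconjugation then identifies it with a function $\Psi$ computed from the divergence. Later work shortened parts of the picture. Conjugate duality quickly produces *one* convex loss with a prescribed optimal risk [11; 5, Proposition 3], but that construction does not describe the others. The theory of proper losses shows that a margin loss is determined by its optimal risk and a link function [8, 12], and that a symmetric proper loss is determined by half of one partial loss [12]. Those arguments use differentiable losses and invertible links, and so leave out the hinge loss.

The contribution of this paper is a direct proof of the whole correspondence. We never invert $\phi$. Instead we evaluate $\Psi$ at the point $\phi(-\alpha)$ by writing down a maximizer in its defining supremum, namely a ratio of two slopes of $\phi$. For smooth losses this ratio is the familiar formula for the link [3, 12]. The point here is that one-sided slopes serve equally well, and that this single evaluation yields the classification. For the converse we compare the graph of $\Psi$ with the set of pairs $(\phi(\alpha),\phi(-\alpha))$, a viewpoint borrowed from work on superprediction sets [7]. The function $\Psi$ and the parametrization of the losses are those of [9].

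## 2 Background

We first fix notation and list the standard facts that we use.

### 2.1 Divergences and optimal risks

Let $(X,Y)$ have law $P$, with $Y\in\{-1,+1\}$. A quantizer $Q$ maps $X$, possibly at random, to a variable $Z$ in a finite set. Put $\mu(z)=P(Y=1,Z=z)$ and $\pi(z)=P(Y=-1,Z=z)$. As in [9], we consider only quantizers for which these numbers are positive. The $f$-divergence and the optimal $\phi$-risk are
$$
I_f(\mu,\pi)=\sum_z\pi(z)f\Big(\frac{\mu(z)}{\pi(z)}\Big),\qquad
R_\phi(Q)=\sum_z\inf_\alpha\{\mu(z)\phi(\alpha)+\pi(z)\phi(-\alpha)\}.
$$

A *loss* is a function $\phi:\mathbb R\to(-\infty,+\infty]$, and continuity refers to the usual topology of this range. Call $\alpha$ *admissible* if $\phi(\alpha)$ and $\phi(-\alpha)$ are both finite. Other margins have infinite risk, so all infima over margins are taken over admissible ones. For a real-valued loss every margin is admissible.

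**Definition 1.** *A loss $\phi$ realizes $f$ if*
$$
-f(u)=\inf_\alpha\{\phi(-\alpha)+u\,\phi(\alpha)\}\qquad\text{for all }u\ge0. \tag{1}
$$

Setting $u=\mu(z)/\pi(z)$, multiplying by $\pi(z)$ and summing over $z$ then gives $R_\phi(Q)=-I_f(\mu,\pi)$ for every $Q$.

### 2.2 Convex functions of one variable

The words "increasing" and "decreasing" are meant in the weak sense, and a prime always denotes the *right* derivative. A convex function has a finite right derivative at each interior point of its domain, and lies above the tangent line with that slope.

For a function $f$ on $\mathbb R$, define
$$
\Psi(\beta)=f^*(-\beta)=\sup_{u\in\mathbb R}\{-\beta u-f(u)\}. \tag{2}
$$
Suppose that $f$ is convex, lower semicontinuous and proper (never $-\infty$, and somewhere finite). Then $\Psi$ has the same three properties, and the Fenchel–Moreau theorem [13, Theorem 12.2] states that
$$
-f(u)=\inf_{\beta\in\mathbb R}\{\Psi(\beta)+u\beta\}. \tag{3}
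$$
A function of one variable with these three properties is continuous on its domain [13, Corollary 7.5.1].

## 3 The correspondence between losses and divergences

In this section we prove the central identity, and then deduce the main theorem.

### 3.1 Conditions on the divergence

Set $\beta_1=\inf\{\beta:\Psi(\beta)<+\infty\}$ and $\beta_2=\inf\{\beta:\Psi(\beta)=\inf\Psi\}$, with $\inf\emptyset=+\infty$. Apart from lower semicontinuity of $\Psi$, which is automatic, the hypotheses of [9, Theorem 4] are:

- **(A)** $\Psi$ is decreasing, and continuous on its domain.
- **(B)** $\Psi(u^*)=u^*$ for some $u^*\in(\beta_1,\beta_2)$.
- **(C)** $\Psi(\Psi(\beta))=\beta$ for all $\beta\in(\beta_1,\beta_2)$.

### 3.2 From a loss to its divergence

Let $\phi$ be a decreasing, convex, continuous loss with $\phi(0)<+\infty$. By continuity its domain is open, so it has a tangent wherever it is finite. Define $f$ by (1) for $u\ge0$, and put $f(u)=+\infty$ for $u<0$. This function is convex and lower semicontinuous, being a supremum of affine functions on $[0,+\infty)$.

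**Lemma 2.** *If $\alpha$ is admissible and $\phi'(-\alpha)<0$, then $\Psi(\phi(-\alpha))=\phi(\alpha)$.*

*Proof.* Substituting (1) into (2) gives
$$
\Psi(\phi(-\alpha))=\sup_{u\ge0}\,\inf_t\,\big\{\phi(t)+u\,[\phi(-t)-\phi(-\alpha)]\big\}.
$$
The choice $t=\alpha$ shows that this is at most $\phi(\alpha)$. For the reverse inequality, take $u=\phi'(\alpha)/\phi'(-\alpha)\ge0$. The tangents at $\alpha$ and $-\alpha$ give
$$
\phi(t)\ge\phi(\alpha)+\phi'(\alpha)(t-\alpha),\qquad
u\,[\phi(-t)-\phi(-\alpha)]\ge-\phi'(\alpha)(t-\alpha).
$$
Adding them, the expression in braces is at least $\phi(\alpha)$ for every $t$. ∎

The lemma also shows that (A)–(C) are necessary, which is the forward half of [10, Theorem 1]. We include this for completeness. The proof of the main theorem does not use it.

**Corollary 3.** *If $\phi'(0)<0$, then $\Psi$ satisfies (A)–(C), with $u^*=\phi(0)$.*

*Proof.* Let $r\in(0,+\infty]$ be the supremum of the admissible $\alpha$ with $\phi'(\alpha)<0$. Then $\phi$ maps $(-r,r)$ bijectively onto an open interval $(m,M)$. By Lemma 2, $\Psi$ is an involution of $(m,M)$ that fixes $\phi(0)$. As a supremum of decreasing affine functions, $\Psi$ is decreasing, convex and lower semicontinuous, so (A) holds.

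It remains to check that $(\beta_1,\beta_2)=(m,M)$. Every admissible $t$ has $\phi(t)\ge m$, because an admissible $t\ge r$ can exist only if $\phi$ is constant on $[r,+\infty)$. If $m$ is finite, (1) and (2) therefore give $\Psi(\beta)\ge m+u(m-\beta)$ for all $u\ge0$. Thus in every case $\Psi\ge m$, and $\Psi=+\infty$ to the left of $m$. By monotonicity $\Psi\le m$ on $[M,+\infty)$. Hence $\beta_1=m$ and $\beta_2=M$. ∎

### 3.3 From a divergence to its losses

Call $g:[u^*,+\infty)\to[u^*,+\infty]$ a *profile* if it is increasing, continuous and convex, with $g(u^*)=u^*$ and $0<g'(u^*)<+\infty$. We consider losses of the form
$$
\phi(-\alpha)=g(\alpha+u^*),\qquad\phi(\alpha)=\Psi\big(g(\alpha+u^*)\big)\qquad(\alpha\ge0). \tag{4}
$$
Where $g(\alpha+u^*)=+\infty$, the value $\phi(\alpha)$ has no effect on any risk, and the second formula is not imposed.

**Theorem 4.** *Let $f:\mathbb R\to\overline{\mathbb R}$ be convex and lower semicontinuous, and suppose that $\Psi$ satisfies (A)–(C).*

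*(a) For every profile $g$, the loss (4) realizes $f$. For $g(x)=x$, this loss is finite, decreasing, convex and continuous.*

*(b) Every decreasing, convex, continuous loss that realizes $f$ has the form (4) for some profile $g$.*

*(c) After replacing $\phi(\alpha)$ by $\phi(-\alpha)$ if necessary, any convex continuous loss either is decreasing or has a minimizer $\alpha^*\ge0$. In the second case, it realizes $f$ if and only if the decreasing loss $\tilde\phi(\alpha)=\phi(\min\{\alpha,\alpha^*\})$ does. If it realizes $f$, it therefore satisfies (4), with the second formula restricted to $\alpha\le\alpha^*$.*

Parts (a) and (b) are Theorem 4 of [9], with the word "decreasing" supplied as in the journal version [10]. Part (c) covers all remaining convex losses. Section 3.4 shows that its restriction on $\alpha$ cannot be dropped.

*Proof.* Since $\Psi(u^*)$ is finite, $f$ is proper and (3) applies. Letting $\beta\to+\infty$ in (3) shows that $f(u)=+\infty$ for $u<0$. By (A), $\Psi$ is finite and continuous on $(\beta_1,+\infty)$ and constant on $[\beta_2,+\infty)$. Moreover, $\Psi(\beta)-\beta$ is positive for $\beta<u^*$ and negative for $\beta>u^*$.

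(a) A profile is continuous and unbounded, so its finite values fill $[u^*,+\infty)$. The pairs $(\phi(\alpha),\phi(-\alpha))$ with $\alpha$ admissible thus form the set
$$
S=\{(b,\Psi(b)):b\ge u^*\}\cup\{(\Psi(b),b):b\ge u^*\}.
$$
We must show that $\inf_{(x,y)\in S}(y+ux)=-f(u)$.

If $\beta_1<\beta<u^*$, then $b=\Psi(\beta)\ge u^*$, and $(\beta,\Psi(\beta))=(\Psi(b),b)$ by (C). So $S$ contains the graph of $\Psi$ over $(\beta_1,+\infty)$. By (3) and the continuity of $\Psi$ on its domain, the infimum over $S$ is at most $-f(u)$.

Conversely, (3) gives $y+ux\ge-f(u)$ at the points $(b,\Psi(b))$. For the points $(\Psi(b),b)$, note that (C) and (3) give
$$
\beta+u\Psi(\beta)=\Psi(\Psi(\beta))+u\Psi(\beta)\ge-f(u)\qquad(\beta_1<\beta<\beta_2).
$$
Let $\beta\uparrow\min\{b,\beta_2\}$. Then $\beta\le b$ and $\Psi(\beta)\to\Psi(b)$, so $b+u\Psi(b)\ge-f(u)$. This proves (1), in fact for every real $u$.

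Now let $g(x)=x$. Then $\phi(\alpha)$ equals $u^*-\alpha$ for $\alpha\le0$ and $\Psi(u^*+\alpha)$ for $\alpha\ge0$. It is finite, decreasing and continuous, and convex on each half-line. For convexity on $\mathbb R$ we need only $\Psi'(u^*)\ge-1$. Take $b\in(u^*,\beta_2)$ and put $w=(b+\Psi(b))/2$. Convexity and (C) give $\Psi(w)\le(\Psi(b)+b)/2=w$, so $w\ge u^*$. This says that $\Psi(b)-u^*\ge-(b-u^*)$, as required.

(b) Since $f>-\infty$, some margin is admissible, and by convexity so is $0$. Suppose that $\phi'(0)=0$. Then $0$ minimizes $\phi$, so $-f(u)=(1+u)\phi(0)$ for $u\ge0$. By (2), $\Psi$ is then constant on its domain, which gives $\beta_1=\beta_2$ and contradicts (B).

Hence $\phi'(-\alpha)\le\phi'(0)<0$ for every admissible $\alpha\ge0$, and Lemma 2 gives
$$
\phi(\alpha)=\Psi(\phi(-\alpha)).
$$
At $\alpha=0$ this forces $\phi(0)=u^*$. Now define $g(\alpha+u^*)=\phi(-\alpha)$ for $\alpha\ge0$, so that (4) holds. The function $g$ is increasing, continuous and convex, and is finite near $u^*$. It satisfies $g(u^*)=u^*$ and $g'(u^*)\ge-\phi'(0)>0$, so it is a profile.

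(c) Reflection does not change the right side of (1). A convex continuous loss that is not monotone tends to $+\infty$ in both directions, and so attains its minimum. This gives the first assertion.

The loss $\tilde\phi$ is decreasing, convex and continuous, and $\tilde\phi\le\phi$. If $\hat\alpha$ is the point of $[-\alpha^*,\alpha^*]$ nearest to $\alpha$, then $\phi(\hat\alpha)\le\tilde\phi(\alpha)$ and $\phi(-\hat\alpha)\le\tilde\phi(-\alpha)$. The two losses therefore have the same infimum in (1). Finally, apply (b) to $\tilde\phi$. ∎

### 3.4 Examples

The following examples illustrate the theorem and mark its limits.

**Hellinger distance.** For $f(u)=-2\sqrt u$ we have $\Psi(\beta)=1/\beta$ on $(0,+\infty)$. By part (b), every finite decreasing convex loss that realizes $f$ satisfies $\phi(\alpha)\phi(-\alpha)=1$. The exponential loss is the best-known instance.

**Variational distance.** For $f(u)=-2\min\{u,1\}$ we have $\Psi(\beta)=(2-\beta)_+$ on $[0,+\infty)$ and $u^*=1$. The profile $g(x)=x$ gives the hinge loss. The profile $e^{x-1}$ gives a loss that realizes $f$ but is not convex, as noted in [10].

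**A non-monotone loss.** Let
$$
\phi(\alpha)=|1-\alpha|+\big((-1-\alpha)_+\big)^2.
$$
This loss meets all the requirements of [9, Section 3.1]: it is convex and continuous, it is differentiable at $0$ with negative slope, and $\phi(1-\delta)\ge\phi(1+\delta)$ for $\delta>0$. It dominates the hinge loss and agrees with it at $\pm1$, so it also realizes $-2\min\{u,1\}$. Equation (1) even holds for $u<0$, where both sides are $-\infty$. However, $\phi(2)=1$, whereas $\Psi(\phi(-2))=\Psi(4)=0$. So the second formula in (4) can fail beyond the minimizer.

**Remark.** A convex loss is classification-calibrated exactly when it is differentiable at $0$ with negative derivative [2]. The left and right slopes of (4) at $0$ are $-g'(u^*)$ and $\Psi'(u^*)g'(u^*)$. Calibration is thus equivalent to $\Psi'(u^*)=-1$, whatever the profile. In particular, the convex loss of part (a) is calibrated whenever any convex continuous realization of $f$ is. Conditions (A)–(C) do not by themselves ensure this, as Corollary 3 shows when applied to $\max\{1-2\alpha,\,1-\alpha,\,0\}$.

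## 4 Equivalence of losses for quantizer design

We now let the quantizer vary, and write $I_f(Q)$ for the divergence that it induces. Since $R_\phi(Q)=-I_f(Q)$, two losses rank quantizers alike exactly when their divergences do.

**Definition 5.** *Convex functions $f_1,f_2:(0,+\infty)\to\mathbb R$ are* universally equivalent *if, for every $P$ and all quantizers $Q_1,Q_2$,*
$$
I_{f_1}(Q_1)\le I_{f_1}(Q_2)\iff I_{f_2}(Q_1)\le I_{f_2}(Q_2).
$$

The next result is Theorem 6 of [9]. Duchi, Khosravi and Ruan [5] extended it to several classes, and Feldman [6] had studied a related question for orderings that compare experiments under all priors at once. As in [5], we match the two functions at a few points and show that they then agree everywhere. We reach each further point in one step, by crossing two chords. This is the planar case of Radon's partition theorem, used in the spirit of the uniqueness of expected utility [14].

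**Theorem 6.** *The functions $f_1$ and $f_2$ are universally equivalent if and only if $f_1(u)=cf_2(u)+au+b$ on $(0,+\infty)$ for some $c>0$ and $a,b\in\mathbb R$. For the "only if" direction, deterministic binary quantizers of a four-point space suffice.*

When both functions are also defined and continuous at $0$, as in [9], the identity extends to $u=0$.

*Proof.* If the identity holds, then $I_{f_1}(Q)=cI_{f_2}(Q)+aP(Y=1)+bP(Y=-1)$, and the rankings agree.

Assume now that $f_1$ and $f_2$ are universally equivalent. Let $U$ and $V$ be positive random variables with the same mean $m$, each taking at most two values. List these values as $u_1,u_2$ and $v_1,v_2$, with positive weights $p_1,p_2$ and $q_1,q_2$, repeating a value if necessary. Define a law on $\{1,2\}^2\times\{-1,+1\}$ by
$$
P\big(X=(i,j),\,Y=-1\big)=\frac{p_iq_j}{1+m},\qquad
P\big(X=(i,j),\,Y=1\big)=\frac{p_iu_i\,q_jv_j}{m(1+m)}.
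$$
The quantizer that reports $i$ has $\pi(i)=p_i/(1+m)$ and $\mu(i)=u_i\pi(i)$, so its divergence is $\mathbb Ef(U)/(1+m)$. Likewise, the quantizer that reports $j$ has divergence $\mathbb Ef(V)/(1+m)$. Therefore
$$
\mathbb Ef_1(U)-\mathbb Ef_1(V)\quad\text{and}\quad\mathbb Ef_2(U)-\mathbb Ef_2(V)\quad\text{have the same sign in }\{-,0,+\}. \tag{5}
$$

If both functions are affine, take $c=1$. Otherwise we may assume by symmetry that $f_2$ is not affine. Choose $t_1<t_2<t_3$ such that the points $(t_k,f_2(t_k))$ are not collinear. There are then constants $a,b,c$ for which
$$
h(u)=f_1(u)-cf_2(u)-au-b
$$
vanishes at $t_1,t_2,t_3$. Apply (5) with $V\equiv t_2$ and with $U$ supported on $\{t_1,t_3\}$. The second difference is positive and the first is $c$ times the second, so $c>0$.

Let $t>0$ be any other point, and list $t,t_1,t_2,t_3$ in order as $x_1<x_2<x_3<x_4$. Consider the chords of $f_2$ over $[x_1,x_3]$ and over $[x_2,x_4]$. By convexity, the first is weakly above the second at $x_2$, and weakly below it at $x_3$. So they meet at some abscissa $m\in[x_2,x_3]$.

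Take $U$ with values in $\{x_1,x_3\}$ and $V$ with values in $\{x_2,x_4\}$, both with mean $m$. Then $\mathbb Ef_2(U)=\mathbb Ef_2(V)$. By (5) the same holds for $f_1$, and so $\mathbb Eh(U)=\mathbb Eh(V)$.

Exactly one of $U$ and $V$ gives $t$ positive probability. Indeed, their supports are disjoint, and if neither contained $t$, the crossing point would be a convex combination of three non-collinear points in two different ways. Since $h$ vanishes at the other three points, it follows that $h(t)=0$. ∎

## 5 Conclusions

The correspondence of Nguyen, Wainwright and Jordan rests on the identity $\Psi(\phi(-\alpha))=\phi(\alpha)$, which is the sum of two tangent inequalities. Once the divergence is fixed, this identity recovers the right half of a convex loss from its left half, up to the minimizer of the loss. Conversely, gluing two such halves traces out the graph of $\Psi$, and so realizes the divergence. The characterization of universal equivalence needs only a pair of crossing chords, and uses neither derivatives nor conjugates.
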